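# Poisson-Driven Distributed Gradient Descent: Arbitrarily Slow Links Suffice for Scalar Agents but Not for Vector Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber, Strachan and Ebenbauer showed that the distributed gradient flow of a positive definite quadratic is mean-square stable once all of its independent Poisson links are fast enough. We ask how far the rates can be lowered when each link may be given its own rate, and we answer this for drift-free sample-and-hold channels. If every agent holds one scalar, there is no lower limit: every problem is stabilised by explicit, widely staggered rates that are as small as desired, although convergence is then very slow. If agents hold and transmit vectors, this fails. For every sufficiently large number $n$ of agents, we construct a problem with Hessian norm $L$, bounded condition number and agents of dimension $O(n)$ for which every stabilising allocation runs every link at rate at least $cL$. Here $c>0$ is an absolute constant. A common rate of $3L$ always suffices, so the least total rate is $\Theta(n^2L)$ in the worst case.

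## I. Introduction

On interconnects and neuromorphic hardware, a message costs much more than a local computation. Weber, Strachan and Ebenbauer [1] model this by letting agents follow a gradient flow in continuous time, while each directed link refreshes a stored copy at the jumps of its own Poisson process. For quadratic costs, they prove stability whenever all rates exceed a number $\lambda_{\mathrm s}$ computed from the Hessian and its inverse. Their simulations converge well below $\lambda_{\mathrm s}$, and they name minimal communication as a design target.

Finding the best $\lambda_{\mathrm s}$ would not identify this minimum, because a designer needs only *one* stable allocation of rates. Stability need not be monotone in the rates, so a lower bound on communication must exclude all allocations, including those spread over many time scales.

Earlier work addresses other quantifiers. Chazan and Miranker [2] characterise convergence under every asynchronous schedule. Avron, Druinsky and Gupta [3] and Carson and Ma [4] give sufficient conditions for randomised solvers with bounded delays, and Cheung, Cole and Tao [5] limit the tolerable asynchrony under adversarial scheduling. Antunes, Hespanha and Silvestre [6] give an exact spectral test for a given system with given independent clocks. Lale et al. [7] observe numerically, with a common update probability, that less frequent updates can stabilise a linear iteration. We know of no result that minimises over all link rates in the model of [1].

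Our contributions are threefold.

**No minimal rate for scalar agents.** For every positive definite quadratic, we order the links so that all sufficiently slow and sufficiently staggered rates in that order are stabilising. The result extends to vector agents if suitable coordinates are sent in separate messages. An example shows that unequal rates can be unavoidable.

**A lower bound for every allocation.** For the vector messages of [1] and sufficiently many agents, we construct a problem in which no link can run below a fixed multiple of the Hessian norm, however the other rates are chosen. The same bound holds for scalar agents if the rates may depend only on bounds for the spectrum.

**The optimal order of communication.** A common rate matches this lower bound up to an absolute constant.

Closing feedback loops one at a time on separated time scales is the idea behind the theorem of Fisher and Fuller [8], which requires a chain of positive determinants. A Poisson refresh is a full step that cannot be damped, so we also need each determinant to be less than twice its predecessor. We obtain this by applying the diagonal pivoting rule of Cholesky factorisation [9] to the inverse Hessian. Our instability test is a one-frequency version of the mean-square small-gain argument, see [10] and [6]. We combine it with three test matrices and Ramsey's theorem [11].

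## II. Preliminaries

### A. Notation

There are $n\ge2$ agents. Agent $i$ holds $x_i\in\mathbb R^{d_i}$, and $d=\sum_i d_i$. The agents are *scalar* if all $d_i=1$. For $i\ne j$, the link $(i,j)$ carries messages **from $j$ to $i$**. This reverses the convention of [1], so that link $(i,j)$ corresponds to the Hessian block $Q_{ij}$.

Norms are Euclidean or spectral. We write $\iota_m$ for the $m$-th unit vector, $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product and $\mu_{\min}$ for the smallest eigenvalue.

### B. The Poisson-Driven Gradient Flow

Consider minimising $\frac12y^\top Qy+q^\top y$ with $Q=Q^\top\succ0$. With the minimiser shifted to the origin, the drift-free flow of [1, Definition 4] is

$$
\mathrm dx_i=-\Big(Q_{ii}x_i+\sum_{j\ne i}Q_{ij}z_{ij}\Big)\mathrm dt,\qquad
\mathrm dz_{ij}=(x_j-z_{ij})\,\mathrm dN_{ij}. \tag{1}
$$

Here $z_{ij}$ is agent $i$'s copy of $x_j$, and the $N_{ij}$ are independent Poisson processes with rates $\lambda_{ij}>0$. We call $(\lambda_{ij})$ an *allocation*.

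### C. Stability Concepts

**Definition 1.** The system is *stable with exponent* $\beta>0$ if there is an $\alpha$ such that $\xi=(x,z)$ satisfies
$$\mathbb E\|\xi(t)\|^2\le\alpha e^{-\beta t}\|\xi(0)\|^2$$
for all $t\ge 0$ and all initial states. An allocation is *stabilising* if this holds for some $\beta>0$.

For (1), this is equivalent to the practical stability of [1], since scaling the initial state removes the additive constant. We use the following standard criterion, in which $\mathcal L$ is the generator (compare [1, Lemma 1]).

**Lemma 1.** A linear Poisson-driven system is stable with exponent $\beta>0$ if a positive definite quadratic form $V$ satisfies $\mathcal LV\le-\beta V$.

## III. Main Results

### A. Scalar Messages

**Definition 2.** In the flow with *scalar messages*, each agent $j$ fixes a basis of $\mathbb R^{d_j}$. In this basis, each coordinate of each copy $z_{ij}$ is refreshed by its own independent Poisson process. The equation for $x$ is unchanged. There are $\nu=(n-1)d$ such *channels*.

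For scalar agents, this is exactly system (1).

**Theorem 1.** Let $Q\succ0$ and $D=\operatorname{diag}(Q_{11},\dots,Q_{nn})$. Put
$$
\mu=\mu_{\min}(D^{-1/2}QD^{-1/2}),\qquad \lambda_0=\mu_{\min}(D),\qquad \varepsilon=\frac{\mu^{11}}{2^{21}n^8\nu^2}.
$$
There are bases and a numbering of the channels such that the flow with scalar messages is stable with exponent $\mu\lambda_\nu/4$ whenever the channel rates satisfy
$$
0<\lambda_k\le\varepsilon\lambda_{k-1},\qquad k=1,\dots,\nu. \tag{2}
$$
In particular, for scalar agents, (1) has stabilising allocations whose largest rate is arbitrarily small.

**Remark 1.** The bases and the numbering are constructed in Lemma 2, and they require knowledge of $Q$. No diagonal dominance is assumed. The exponent is very small, but it is within a factor $4/\mu$ of the best possible for these rates, since the slowest channel is silent up to time $t$ with probability $e^{-\lambda_\nu t}$.

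Some staggering can be necessary.

**Proposition 1.** Let $Q=I+\mathbf 1\mathbf 1^\top$ with $n\ge100$ scalar agents. If a stabilising allocation has largest rate $\lambda_{\max}\le n^{-1/2}$, then its smallest rate satisfies $\lambda_{\min}<10\lambda_{\max}/\sqrt n$.

For this $Q$, take a stabilising allocation from Theorem 1 with all rates below $n^{-1/2}$, and raise every rate to $n^{-1/2}$. Stability is lost. Thus speeding up *every* link can destabilise the flow.

### B. Vector Messages

We return to (1), where a message carries the whole vector $x_j$.

**Theorem 2.** There are absolute constants $c,\kappa_0,n_0,C_0>0$ such that the following statements hold for every $L>0$.

(a) Let $n\ge n_0$. Suppose an allocation stabilises (1) for all problems with $n$ scalar agents and $(L/\kappa_0)I\preceq Q\preceq LI$. Then $\lambda_{ij}\ge cL$ for all $i\ne j$.

(b) Let $n\ge n_0$. There is a single problem with $n$ agents of dimensions $d_i\le C_0n$, with $\|Q\|=L$ and $Q\succeq(L/\kappa_0)I$, for which every stabilising allocation satisfies $\lambda_{ij}\ge cL$ for all $i\ne j$.

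(c) For all $n$, all agent dimensions and all $0\prec Q\preceq LI$, every common rate $\lambda_{ij}=\lambda\ge3L$ is stabilising.

**Remark 2.** The constants $n_0$ and $C_0$ come from Ramsey's theorem and are enormous, and we do not estimate $c$. Taking $n=n_0$ shows that a positive minimal rate already occurs for one fixed agent dimension. Since [1, Theorem 1] allows zero drift, part (b) limits any improvement of that theorem, even one that tunes each link to $Q$.

Let $\Lambda(Q)$ be the infimum of $\sum_{i\ne j}\lambda_{ij}$ over the stabilising allocations of (1). The two theorems immediately give the following.

**Corollary 1.** For scalar agents, $\Lambda(Q)=0$ for every $Q\succ0$. For $n\ge n_0$ agents of unrestricted dimensions,
$$
c\,n(n-1)L\le\sup_{0\prec Q\preceq LI}\Lambda(Q)\le3\,n(n-1)L .
$$

The proofs are given in the appendices.

## IV. Example

An exact computation shows why the order of the links matters. Take three scalar agents with
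$$
Q=\begin{pmatrix}1&7&1\\7&50&8\\1&8&3\end{pmatrix},\qquad
Q^{-1}=\begin{pmatrix}86&-13&6\\-13&2&-1\\6&-1&1\end{pmatrix}. \tag{3}
$$
Suppose that the first $k-1$ links have settled and the links after the $k$-th are frozen. A refresh of link $k$ then multiplies its deviation from equilibrium by a gain $g_k$, defined in Lemma 2.

**A stabilising order.** The products $Q_{ii}(Q^{-1})_{ii}$ are $86,100,3$, so the pivoting rule makes agent 2 the slowest sender. One resulting order, from fast to slow, is

| link | $(2,1)$ | $(3,1)$ | $(2,3)$ | $(1,3)$ | $(1,2)$ | $(3,2)$ |
|---|---|---|---|---|---|---|
| $g_k$ | $0$ | $0$ | $0$ | $1/3$ | $91/100$ | $8/9$ |

All gains have modulus below one.

**Two destabilising orders.** Make agent 3 the slowest sender instead. The fifth link then has gain $-2$ if it is $(1,3)$, and $8/3$ if it is $(2,3)$.

To confirm instability, apply Lemma 3 with $s$ equal to the fifth rate, and let the rates become slow and widely separated. In the limit, $\det A=3+6p_{13}-8p_{23}$. In the first case, $(p_{13},p_{23})=(\frac12,0)$ and $M_{(1,3),(1,3)}=9/8$. In the second, $(p_{13},p_{23})=(0,\frac12)$ and $\det A=-1$. Both orders therefore fail for sufficiently slow and separated rates.

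In the first of these orders, the determinant stays positive as the links are added. The sign condition of [8] alone is thus insufficient.

## V. Discussion, Conclusion & Outlook

For drift-free channels, the least communication that stabilises the flow of [1] depends on what a message contains. With scalar messages, the infimum is zero for every positive definite quadratic. With vector messages, one clock serves several directions that may need incompatible rates. In the worst case, tuning the links then saves only a constant factor over a common rate.

Two questions remain open. We do not know the smallest agent dimension for which $\Lambda(Q)$ can be positive. We also do not know how unequal slow rates must be for scalar agents. Proposition 1 forces a ratio of order $\sqrt n$, whereas Theorem 1 uses $(n/\mu)^{O(n^2)}$.

## References

[1] M. Weber, J. P. Strachan and C. Ebenbauer, "A Poisson jump-driven SDE approach to distributed gradient descent with sparse communication," arXiv:2511.06379, 2025.

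[2] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[3] H. Avron, A. Druinsky and A. Gupta, "Revisiting asynchronous linear solvers: Provable convergence rate through randomization," *J. ACM*, vol. 62, 2015.

[4] E. Carson and Y. Ma, "Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis," arXiv:2609.15605, 2026.

[5] Y. K. Cheung, R. Cole and Y. Tao, "Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism," arXiv:1811.05087, 2018.

[6] D. Antunes, J. P. Hespanha and C. Silvestre, "Impulsive systems triggered by superposed renewal processes," *Proc. IEEE CDC*, 2010.

[7] S. Lale, O. Teke, B. Hassibi and A. Anandkumar, "Stability and identification of random asynchronous linear time-invariant systems," arXiv:2012.04160, 2020.

[8] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

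[9] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002, Ch. 10.

[10] J. Lu and R. E. Skelton, "Mean-square small gain theorem for stochastic control: Discrete-time case," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[11] F. P. Ramsey, "On a problem of formal logic," *Proc. London Math. Soc.*, vol. 30, 1930.

## Appendix A: Lemmata

Let $C\succeq\mu I$, with $0<\mu\le1$, be symmetric with identity diagonal blocks. Choose an orthonormal basis for each agent and write $C$ in these coordinates. A channel is a pair $(m,i)$ of a coordinate $m$ and an agent $i$ that does not own $m$.

Given a numbering $(m_k,i_k)$ of the channels, let $c_k$ be column $m_k$ of $C$ with all entries outside agent $i_k$ set to zero. Put
$$
A_k=I+\sum_{l=1}^kc_l\iota_{m_l}^\top\quad(0\le k\le\nu),\qquad
g_k=-\iota_{m_k}^\top A_{k-1}^{-1}c_k\quad(1\le k\le\nu).
$$

**Lemma 2 (Ordering the channels).** The bases and the numbering can be chosen so that all $A_k$ are invertible and
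$$
\|c_k\|\le1,\qquad \|A_k^{-1}\|\le B:=8n^2/\mu^2,\qquad |g_k|\le1-\mu .
$$

The other two lemmata concern scalar agents. A *profile* is a matrix $P=(p_{ij})$ with unit diagonal. The profile of an allocation at $s>0$ has off-diagonal entries
$$p_{ij}(s)=\frac{\lambda_{ij}}{s+\lambda_{ij}}.$$
For a triple $(Q,s,P)$, put $A=sI+Q\circ P$. If $A$ is invertible, put $G=A^{-1}$ and, for links $f=(i,j)$ and $e=(k,l)$,
$$
M_{fe}=2p_f(1-p_f)\big(1_{f=e}+(1-p_e)G_{jk}Q_{kl}\big)^2 .
$$
Call the triple *obstructed* if either $\det A<0$, or $A$ is invertible and there is a nonempty set $F$ of links with
$$
\sum_{f\in F}M_{fe}>1\quad\text{for all }e\in F. \tag{4}
$$
For fixed $Q$, this is an open condition on $(s,P)$.

**Lemma 3 (Instability test).** If an allocation stabilises (1) with scalar agents, then for every $s>0$ the matrix $sI+Q\circ P(s)$ is invertible and $(Q,s,P(s))$ is not obstructed.

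Let $\Pi=\{(p,p')\in[\frac12,1]^2:\min(p,p')=\frac12\}$ and $h=21000$. Define three compact families of profiles.

- $\mathcal P_1$, on three agents: $(p_{12},p_{21})\in\Pi$, and all other entries equal $1$.
- $\mathcal P_2$, on three agents: $p_{12}=p_{21}=1$ and $(p_{13},p_{31})=(p_{23},p_{32})\in\Pi$.
- $\mathcal P_3$, on $3h$ agents: $p_{ij}=\frac12$ for $i<j$ and $p_{ij}=p$ for $i>j$, for some $p\in[\frac12,1]$.

**Lemma 4 (Test matrices).** There are positive definite matrices $Q^{(1)},Q^{(2)},Q^{(3)}$ of norm one and a number $\delta\in(0,1)$ such that, for $r=1,2,3$, the triple $(Q^{(r)},s,P)$ is obstructed whenever $0\le s\le\delta$ and $P$ is entrywise within $\delta$ of a member of $\mathcal P_r$.

## Appendix B: Proofs

### Proof of Lemma 2

Testing $C\succeq\mu I$ on sums of unit vectors from two different agents gives $\|C_{ij}\|\le1-\mu$ for $i\ne j$. Hence $\|C\|\le n$ and $\|c_k\|\le1$.

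*Step 1: the bases.* Start with $E_d=\mathbb R^d$. Suppose $E_m$ has dimension $m$ and is a direct sum of subspaces of the agents' spaces. Let $C_m$ be the compression of $C$ to $E_m$, and let $H=C_m^{-1}$. Among the unit vectors of $E_m$ that belong to a single agent, choose $v_m$ to maximise $v^\top Hv$. Set $E_{m-1}=E_m\cap v_m^\perp$, which is again such a direct sum.

In the resulting orthonormal basis $v_1,\dots,v_d$, the matrix $C_m$ is the leading $m\times m$ submatrix of $C$. Fix $m$ and write, with empty blocks if $m=1$,
$$
C_m=\begin{pmatrix}C_{m-1}&b\\b^\top&1\end{pmatrix},\qquad
w=C_{m-1}^{-1}b=-\frac{(H_{1m},\dots,H_{m-1,m})^\top}{H_{mm}} .
$$
Let $b_i$ and $w_i$ be the parts of $b$ and $w$ owned by agent $i$. For any unit vector $a\in E_{m-1}$ of agent $i$, the Cauchy–Schwarz inequality and the choice of $v_m$ give
$$|a^\top Hv_m|\le(a^\top Ha)^{1/2}H_{mm}^{1/2}\le H_{mm}.$$
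Thus $\|w_i\|\le1$. The numbers $t_i=w_i^\top b_i$ therefore satisfy
$$
|t_i|\le1-\mu,\qquad 1-\sum_it_i=\frac1{H_{mm}}\ge\mu. \tag{5}
$$
For the owner of $m$, we have $b_i=0$ and $t_i=0$.

*Step 2: the numbering.* List the channels by increasing $m$. For each $m$, list the receivers with $t_i\le0$ before those with $t_i>0$.

When a set $J$ of receivers of coordinate $m$ has been listed, the current matrix is
$$
A_k=\begin{pmatrix}C_{m-1}&b_J&0\\b^\top&1&0\\ *&*&I\end{pmatrix},
$$
where $b_J$ retains the parts $b_i$ with $i\in J$. Its determinant is $\sigma_J\det C_{m-1}$, with $\sigma_J=1-\sum_{i\in J}t_i$. Along the list, $\sigma_J$ first rises from $1$ and then falls to $1/H_{mm}$. Hence $\sigma_J\ge\mu$ throughout, and every $A_k$ is invertible.

Suppose channel $k$ adds receiver $i$ to $J$. The identity $\det A_k=(1-g_k)\det A_{k-1}$ gives $g_k=t_i/\sigma_J$. If $t_i\le0$, then $\sigma_J\ge1$, and (5) gives $|g_k|\le1-\mu$. If $t_i>0$, then
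$$0<g_k=\frac{t_i}{t_i+\sigma_{J\cup\{i\}}}\le\frac{t_i}{t_i+\mu}\le1-\mu .$$

*Step 3: the inverses.* Let $A_ky=r$ with $\|r\|=1$. Then
$$
y_m=\frac{r_m-w^\top r_{<m}}{\sigma_J},\qquad y_{<m}=C_{m-1}^{-1}(r_{<m}-b_Jy_m).
$$
Since $\|w\|^2\le n$ and $\|b_J\|^2\le n-1$, we obtain $|y_m|\le\sqrt{n+1}/\mu$ and $\|y_{<m}\|\le2n/\mu^2$. So $\|y_{\le m}\|\le3n/\mu^2$.

The starred blocks together have norm at most $2n$. Hence $\|y\|\le1+(2n+1)\,3n/\mu^2\le B$. ∎

### Proof of Theorem 1

*Step 1: normalisation.* Apply Lemma 2 to $C=D^{-1/2}QD^{-1/2}$. Use as coordinates the components of $D^{1/2}x$ in the bases of that lemma, and transform the copies in the same way. The flow becomes
$$
\mathrm dx=-\widehat D\Big(x+\sum_{k=1}^\nu c_kz_k\Big)\mathrm dt,\qquad \mathrm dz_k=(x_{m_k}-z_k)\,\mathrm dN_k ,
$$
where $\widehat D$ is symmetric and $\widehat D\succeq\lambda_0I$.

*Step 2: triangular coordinates.* Define
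$$
x^{(k)}=-A_k^{-1}\sum_{l>k}c_lz_l,\qquad u_0=x-x^{(0)},\qquad u_k=z_k-x^{(k)}_{m_k}\quad(k\ge1).
$$
The vector $x^{(k)}$ is the equilibrium when the first $k$ channels are perfect and the others are frozen. The map $(x,z)\mapsto u$ is triangular with identity diagonal, so it is invertible. Between jumps, $\dot u_0=-\widehat Du_0$ and the other $u_k$ are constant.

The definitions give $A_{k-1}(x^{(k-1)}-x^{(k)})=-c_ku_k$. Therefore
$$
x-x^{(k)}=u_0-\sum_{l=1}^kA_{l-1}^{-1}c_lu_l. \tag{6}
$$

*Step 3: one jump.* Put $\Gamma=\nu B^2$ and $W_k=\sum_{l=0}^{k-1}\|u_l\|^2$. When channel $k$ fires, $x^{(k)}$ and the $u_l$ with $l>k$ are unchanged. By (6), $u_k$ becomes $g_ku_k+r_k$ with $r_k^2\le\Gamma W_k$. Since $|g_k|\le1-\mu$, convexity gives
$$
(g_ku_k+r_k)^2-u_k^2\le-\mu u_k^2+\Gamma W_k/\mu. \tag{7}
$$

The increment of $z_k$ is $\Delta=(g_k-1)u_k+r_k$, so $\Delta^2\le8u_k^2+2\Gamma W_k$. Each $u_l$ with $l<k$ moves by at most $B|\Delta|$. Its squared norm thus increases by at most $\|u_l\|^2+2B^2\Delta^2$. These nonnegative bounds sum to at most
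$$
W_k+2\Gamma\Delta^2\le16\Gamma u_k^2+5\Gamma^2W_k. \tag{8}
$$

*Step 4: the Lyapunov function.* Let $\theta=\mu/(32\Gamma)$ and $V=\sum_{k=0}^\nu\theta^{-k}\|u_k\|^2$. Weight (7) by $\theta^{-k}$ and (8) by $\theta^{-(k-1)}$. A jump of channel $k$ then changes $V$ by at most
$$\theta^{-k}\Big(-\frac\mu2u_k^2+\frac{2\Gamma}\mu W_k\Big).$$
The flow contributes at most $-2\lambda_0\|u_0\|^2$ to $\mathcal LV$. With $a_k=\lambda_k\theta^{-k}$, we get
$$
\mathcal LV\le\sum_{l=0}^\nu\Big(-\frac\mu2a_l+\frac{2\Gamma}\mu\sum_{k>l}a_k\Big)\|u_l\|^2 .
$$
By (2), $a_k/a_{k-1}\le\varepsilon/\theta=\mu^2/(16\Gamma)\le\frac12$. Hence $\sum_{k>l}a_k\le\mu^2a_l/(8\Gamma)$, and
$$\mathcal LV\le-\frac\mu4\sum_la_l\|u_l\|^2\le-\frac{\mu\lambda_\nu}4V .$$
Lemma 1 completes the proof. ∎

### Proof of Lemma 3

*Step 1: the mean.* For $f=(i,j)$, let $\ell_f(\xi)=x_j-z_{ij}$, and let $b_f$ be the unit vector of the state $z_{ij}$. Compensating the Poisson processes puts (1) in the form
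$$
\mathrm d\xi=\Phi\xi\,\mathrm dt+\sum_eb_e\,\ell_e(\xi(t^-))\,(\mathrm dN_e-\lambda_e\mathrm dt).
$$
Stability implies that $\mathbb E\xi(t)=e^{\Phi t}\xi(0)$ decays, so $\Phi$ is Hurwitz. Taking a Schur complement gives
$$0<\det(sI-\Phi)=\det A\prod_f(s+\lambda_f).$$
Thus $\det A>0$.

*Step 2: impulse responses.* Let $\varphi_{fe}(t)=\ell_f(e^{\Phi t}b_e)$, with $e=(k,l)$. The equation $(sI-\Phi)(x,z)=b_e$ is equivalent to
$$
z_f=p_fx_j+\frac{1_{f=e}}{s+\lambda_f}\ \text{ for all }f=(i,j),\qquad Ax=-\frac{Q_{kl}}{s+\lambda_e}\,\iota_k .
$$
The Laplace transform of $\varphi_{fe}$ is therefore
$$
\widehat\varphi_{fe}(s)=-\frac{1_{f=e}+(1-p_e)G_{jk}Q_{kl}}{s+\lambda_f}.
$$
By Cauchy–Schwarz,
$$
\lambda_f\|\varphi_{fe}\|_{L^2}^2\ge2s\lambda_f\,\widehat\varphi_{fe}(s)^2=M_{fe}. \tag{9}
$$

*Step 3: second moments.* Start from $x(0)=\mathbf 1$ and $z(0)=0$. Put $I_f=\lambda_f\int_0^\infty\mathbb E\,\ell_f(\xi(t))^2\,\mathrm dt$, which is finite by stability. The compensated processes are orthogonal martingales. Variation of constants, the Itô isometry and Tonelli's theorem give
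$$
I_f=\lambda_f\int_0^\infty\ell_f(e^{\Phi t}\xi(0))^2\,\mathrm dt+\sum_e\lambda_f\|\varphi_{fe}\|_{L^2}^2\,I_e .
$$
The first term is positive, so $I_f>0$. By (9), $I_f\ge\sum_eM_{fe}I_e$. If (4) held, summing over $f\in F$ would give $\sum_{f\in F}I_f>\sum_{e\in F}I_e$, which is impossible. ∎

### Proof of Proposition 1

Take $s=\sqrt n\,\lambda_{\max}\le1$. Every link has $p_f\le n^{-1/2}$ and $1-p_f\ge10/11$. By Lemma 3, $A$ is invertible.

Each row of $A$ has squared norm at most $(2+s)^2+1\le10$. Since $AG=I$, each column of $G$ has squared norm at least $1/10$.

Fix a link $e$. Each agent sends on at least $n-2$ links other than $e$, and $p_f=(1-p_f)\lambda_f/s$. Hence
$$
\sum_fM_{fe}\ge2\,\frac{\lambda_{\min}}s\Big(\frac{10}{11}\Big)^4\frac{n-2}{10}>\frac{\sqrt n\,\lambda_{\min}}{10\,\lambda_{\max}} .
$$
If the last expression were at least $1$, the set of all links would satisfy (4), contrary to Lemma 3. ∎

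### Proof of Lemma 4

At $s=0$, being obstructed is invariant under positive scaling of $Q$. By openness and compactness, it suffices to find for each $r$ a positive definite $Q$ such that $(Q,0,P)$ is obstructed for all $P\in\mathcal P_r$.

*Family 1.* Take
$$Q=\begin{pmatrix}14&7&12\\7&14&12\\12&12&14\end{pmatrix},$$
whose leading minors are $14,147,42$. For $(p,p')=(p_{12},p_{21})\in\Pi$,
$$
\det A=-1288+1008(p+p')-686pp'=-784+665\max(p,p')<0 .
$$

*Family 2.* Take the matrix (3), whose leading minors all equal $1$. For $(p,p')=(p_{13},p_{31})\in\Pi$,
$$
\det A=3-2pp'>0,\qquad G_{31}=\frac{6p'}{3-2pp'}\ge1,\qquad G_{13}=\frac{6p}{3-2pp'}\ge1 .
$$
One link $e\in\{(1,3),(3,1)\}$ has $p_e=\frac12$. For this link, $M_{ee}\ge\frac12(1+\frac12)^2=\frac98$, so $F=\{e\}$ satisfies (4).

*Family 3.* Let $W$ be the adjacency matrix of the matching that joins $i$ to $h+2i$ for $i=1,\dots,h$. Take $Q=\mathbf 1\mathbf 1^\top+2I+W\succeq I$. The symmetric part of $A=Q\circ P$ is a convex combination of $Q$ and $3I$, so $A$ is invertible.

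Fix $k\le h$. Let $y=G\iota_k$ and $\gamma=\max_{j>h}|y_j|$. Subtracting consecutive rows of $A$ gives
$$
(Ay)_r-(Ay)_{r-1}=\tfrac52y_r-(3-p)y_{r-1}+((W\circ P)y)_r-((W\circ P)y)_{r-1}. \tag{10}
$$

First take $r=h+2i$ with $1\le i\le h$. The left side vanishes, agent $r-1$ is unmatched, and $((W\circ P)y)_r=py_i$. So $p|y_i|\le5\gamma$, which gives $|y_i|\le10\gamma$ for all $i\le h$.

Next take $r\in\{2,\dots,h\}$ with $k\in\{r-1,r\}$. The left side of (10) has modulus $1$, so $1\le50\gamma+\gamma$. Hence some $j>h$ has $|G_{jk}|\ge1/51$.

Let $F=\{(i,j):i\le h<j\}$. All links in $F$ have profile value $\frac12$ and $Q_{ij}\ge1$. Given $e=(k,l)\in F$, choose $j$ as above. The $h-1$ links $(i,j)\in F$ with $i\ne k$ give
$$\sum_{f\in F}M_{fe}\ge\frac{h-1}{8\cdot51^2}>1 .$$
This proves (4). ∎

### Proof of Theorem 2

For (a) and (b), rescale time so that $L=1$. Take $\delta$ and the test matrices from Lemma 4. Let $\kappa_0$ be their largest condition number, and let $c=\delta^3$.

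A *placement* is a test matrix together with an ordered tuple of distinct agents of the right length. An allocation *passes* a placement if its rates on that tuple stabilise the test matrix. Steps 1–4 prove the following.

**Claim.** There is an $n_0$ such that any allocation on $n\ge n_0$ agents that passes all placements has all rates greater than $\delta^3$.

*Step 1: types.* By Lemmas 3 and 4, such an allocation has the following property.

> $(\ast)$ For $0<s\le\delta$, no ordered tuple has a profile $P(s)$ within $\delta$ of $\mathcal P_1$, $\mathcal P_2$ or $\mathcal P_3$.

Put $\sigma_{ij}=\min(\lambda_{ij},\lambda_{ji})$ and $\pi_{ij}=(p_{ij}(\sigma_{ij}),p_{ji}(\sigma_{ij}))\in\Pi$. Let $s_0=\sigma_{ab}$ be the smallest rate, and suppose that $s_0\le\delta^3$.

Partition $[0,2\log(1/\delta)]\times[\frac12,1]^2$ into $T$ cells of diameter at most $\delta/2$ in the maximum norm. The number $T$ depends only on $\delta$. If $\sigma_{ij}\le s_0/\delta^2$, the *type* of $(i,j)$ is the cell containing $(\log(\sigma_{ij}/s_0),\pi_{ij})$. We use two facts.

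1. If $\lambda_{ij}\ge s/\delta$, then $p_{ij}(s)\ge1-\delta$.
2. If $(i,j)$ and $(k,l)$ have the same type and $s=\sigma_{ij}$, then $s\le\delta$ and $(p_{kl}(s),p_{lk}(s))$ is within $\delta$ of $\pi_{ij}$. This holds because each profile entry is $\frac14$-Lipschitz in $\log s$.

*Step 2: a slow pair forces a slow star.* Every $i\notin\{a,b\}$ satisfies $\min(\sigma_{ia},\sigma_{ib})\le s_0/\delta$. Otherwise, by fact 1, the profile of $(a,b,i)$ at $s_0$ would be within $\delta$ of $\mathcal P_1$.

By the pigeonhole principle, there are $o\in\{a,b\}$ and a set $U$ of at least $(n-2)/(2T)$ other agents such that all pairs $(i,o)$ with $i\in U$ satisfy $\sigma_{io}\le s_0/\delta$ and have the same type.

*Step 3: a slow star forces a slow clique.* All distinct $i,j\in U$ satisfy $\sigma_{ij}\le s_0/\delta^2$. Otherwise $\sigma_{ij}>s/\delta$ for $s=\sigma_{io}$. Facts 1 and 2 would then put the profile of $(i,j,o)$ at $s$ within $\delta$ of $\mathcal P_2$.

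*Step 4: a large slow clique is impossible.* Colour each pair $i<j$ in $U$ by the type of $(i,j)$. Ramsey's theorem [11] gives a number $R$ such that every $T$-colouring of the pairs of an $R$-element set has a monochromatic subset of size $3h$. Put $n_0=2+2TR$. Then $U$ contains a monochromatic set $i_1<\dots<i_{3h}$.

Take $s=\sigma_{i_1i_2}$. By fact 2, all pairs $(p_{ij}(s),p_{ji}(s))$ with $i<j$ in this set are within $\delta$ of the same point $\pi_{i_1i_2}\in\Pi$. One coordinate of this point equals $\frac12$. In increasing or in decreasing order, the set therefore has a profile within $\delta$ of $\mathcal P_3$. This contradicts $(\ast)$ and proves the claim.

*Step 5: part (a).* Extend each placement by the identity on the remaining agents. The resulting matrix has spectrum in $[1/\kappa_0,1]$, and the tuple with its internal links is an autonomous subsystem of (1). An allocation as in (a) therefore passes all placements, and the claim applies.

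*Step 6: part (b).* Partition the agents into groups with sizes between $n_0$ and $2n_0$. For each union of one or two groups, list all placements inside that union. For each listed placement, give every agent of its tuple one new coordinate, and couple these coordinates by the test matrix. Let $Q$ be the resulting direct sum.

Then $\|Q\|=1$ and $Q\succeq I/\kappa_0$. Each agent lies in at most $n$ unions, each with at most $C_0=3(4n_0)^{3h}$ placements. Thus $d_i\le C_0n$.

Each summand evolves as an autonomous scalar system (1), driven by the clocks of its tuple. A stabilising allocation for $Q$ therefore passes all placements in every union. Every link lies in some union, so the claim gives (b).

*Step 7: part (c).* Let $D$ be the block diagonal part of $Q$. Append the auxiliary state $\dot y=\lambda(x-y)$ with $y(0)=x(0)$, and define
$$
m=x-y,\qquad\zeta_{ij}=y_j-z_{ij},\qquad\eta_i=\sum_{j\ne i}Q_{ij}\zeta_{ij},
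$$
$$
X=\sum_{i\ne j}\|Q_{ij}\zeta_{ij}\|^2,\qquad Y=\sum_{i\ne j}\|Q_{ij}m_j\|^2\le L^2\|m\|^2 .
$$
Then $\dot y=\lambda m$ and $\dot m=-Qy-(D+\lambda I)m+\eta$. The variable $\zeta_{ij}$ has velocity $\lambda m_j$ and jumps to $-m_j$ at rate $\lambda$. For any matrix $S$ of compatible size, it follows that
$$
\begin{aligned}
\mathcal L\big(y^\top Qy+\lambda\|m\|^2\big)&\le-2\lambda^2\|m\|^2+2\lambda m^\top\eta\le-\lambda^2\|m\|^2+\|\eta\|^2,\\
\mathcal L\|\eta\|^2&=-2\lambda\|\eta\|^2+\lambda\sum_{i\ne j}\|Q_{ij}(m_j+\zeta_{ij})\|^2\le2\lambda\big(X+Y-\|\eta\|^2\big),\\
\mathcal L\|S\zeta_{ij}\|^2&=\lambda\big(2\langle S\zeta_{ij},Sm_j\rangle+\|Sm_j\|^2-\|S\zeta_{ij}\|^2\big)\le\lambda\big(3\|Sm_j\|^2-\tfrac12\|S\zeta_{ij}\|^2\big).
\end{aligned}
$$
Hence $V=y^\top Qy+\lambda\|m\|^2+(\|\eta\|^2+5X)/(2\lambda)$ satisfies
$$
\mathcal LV\le-\big(\lambda^2-\tfrac{17}2L^2\big)\|m\|^2-\tfrac14X ,
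$$
and the bracket is positive for $\lambda\ge3L$.

To make the decrease strict, let $V'=\|x\|^2+\sum_{i\ne j}\|\zeta_{ij}\|^2$. We have $\dot x=-Qx+(Q-D)m+\eta$ and $\|\eta\|^2\le nX$. Young's inequality and the third estimate with $S=I$ give
$$\mathcal LV'\le-c_1V'+c_2(\|m\|^2+X)$$
for some $c_1,c_2>0$. For small $\tau>0$, the form $V+\tau V'$ is positive definite in $(x,m,\zeta)$, and $\mathcal L(V+\tau V')$ is negative definite. Lemma 1 gives stability of the augmented system, and hence of (1). ∎
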